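# Robust Set-Valued KKL Observers for Generic Systems with Rate-Limited Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear system has no more outputs than inputs, some inputs may make several solutions indistinguishable, and small perturbations of the system need not remove them. Set-valued KKL observers then return several estimates, but the available robustness result requires a full-rank transformation whose preimages have constant cardinality. We replace both conditions by a bound $p$ on the number of indistinguishable states *counted with multiplicity*. For smooth systems on a compact set, with inputs bounded in amplitude and rate, this bound yields a linear filter of the output and a continuous $p$-valued inverse computed from the past input. Up to an exponentially decaying term, the distance from the state to the estimates is at most a constant times the $p$-th root of the noise level. We prove that such a bound holds, for all these inputs at once, on an open and dense set of systems $\dot x=f(x,u)$, $y=h(x,u)$. With $n_u$ inputs, $n_y$ outputs and $n_u<5n_y$, one can take $p=\lfloor n_u/n_y\rfloor+1$. On a nonempty open set of systems, neither this number nor the exponent $1/p$ can be improved by any finite-valued estimator.

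*Key words:* KKL observer, set-valued observer, singular inputs, $p$-valued maps, multiplicity, genericity.

## 1 Introduction

We study the control system
$$\dot x=f(x,u),\qquad y=h(x,u)+\nu, \tag{1}$$
with state $x\in\mathbb R^{n_x}$, known input $u\in\mathbb R^{n_u}$, output $y\in\mathbb R^{n_y}$, and unknown, measurable, locally bounded noise $\nu$. The maps $f$ and $h$ are smooth ($C^\infty$). The solutions of interest evolve in a compact set $\mathcal X$ with nonempty interior. Given $\bar u>0$, the inputs range over the set $\mathcal U$ of functions that are bounded by $\bar u$ and $\bar u$-Lipschitz. We seek an observer whose performance is guaranteed for every input in $\mathcal U$, including those under which the output does not determine the state.

### 1.1 Background on KKL Observers and Generic Observability

A Kazantzis–Kravaris–Luenberger (KKL) observer [2,16] runs a Hurwitz filter
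$$\dot z=Az+By \tag{2}$$
and recovers $x$ from $z$ by inverting a transformation $T$. In the presence of inputs, $T$ depends on time through the past of $u$ [6]. Its injectivity comes from an observability assumption, and this is also the case in recent extensions to nonlinear filters [3].

Whether such an assumption is reasonable depends on the dimensions. For $n_y>n_u$, Gauthier and Kupka proved that generic systems are observable for all smooth inputs, and built observers for inputs with sufficiently many bounded derivatives [12,13]; see [4] for single-input control-affine systems. For $n_y\le n_u$, observability for all inputs is not generic [13]. This case contains all single-input single-output systems. It is usually handled by assuming that the input is sufficiently exciting.

### 1.2 Context and Motivation

An alternative is to return several estimates, as was done for electrical machines in [8,18] and for a class of normal forms in [17]. Bernard and Maghenem [7] developed a general KKL theory along these lines for autonomous systems. Assuming that $T$ has full rank and that its nonempty preimages all have $p$ elements, they construct a Lipschitz $p$-valued inverse by Almgren's extension theorem and deduce input-to-state stability (ISS) with respect to noise. They leave the relaxation of their assumptions open.

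With inputs, neither assumption can be expected to hold. The number of indistinguishable states changes with the input, and the rank of $T$ drops when two of them merge. We show that a bound on the total multiplicity is an adequate substitute, and that generic systems satisfy it.

### 1.3 Contribution

Let
$$p^*:=\lfloor n_u/n_y\rfloor+1 .$$
Under the standing assumptions above, our results are the following.

1- A smooth map whose preimages in $\mathcal X$ have multiplicity at most $p$ admits a $p$-valued left inverse that is Hölder with exponent $1/p$. This holds uniformly over compact families of maps (Theorem 1).

2- If the indistinguishable sets of (1) have multiplicity at most $p$, there is a continuous $p$-valued KKL observer that is ISS with exponent $1/p$, uniformly over $\mathcal U$. The observer does not know the noise level (Theorem 2).

3- In all dimensions, an open and dense set of systems satisfies this condition with a finite $p$. If $n_u<5n_y$, then $p=p^*$. Both statements also hold among systems with $h=h(x)$, provided $n_u<n_x$. In all dimensions, for *every* $f$ and generic $h$, the value $p^*$ is valid on time windows where the output varies by at least a prescribed amount (Theorem 3).

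4- On a nonempty open set of systems, no estimator converges with fewer than $p^*$ values, and no finite-valued estimator has an exponent better than $1/p^*$ (Theorem 4).

For instance, a generic system with as many outputs as inputs has a two-valued observer, valid for all inputs in $\mathcal U$, with an error of order $\sqrt{|\nu|}$. Neither the number two nor the square root can be improved in general.

These are existence results, and, as in [6], $T$ must be computed from the model and the past input. For $n_u\ge5n_y$, we do not determine the optimal number of values or the optimal exponent near steady states.

Several of our tools have earlier sources. Finite multiplicity and the preparation theorem were used for singular but observable systems in [13,15]. Describing an unordered tuple by finitely many projections is Almgren's idea [1,11]. Differentiating relations almost everywhere along nonsmooth controls appears in [10]. The end of the proof of Lemma 5 follows Tougeron's method for proving infinite codimension [21].

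Section 2 gathers definitions and Section 3 formulates the problem. Section 4 constructs the inverse and Section 5 the observer. Section 6 proves genericity and optimality. The classical results we use are stated in the Appendix.

**Notations.** In proofs, $n=n_x$, $m=n_u$ and $q=n_y$. We fix a closed ball $\mathbb B$ containing $\mathcal X$ in its interior, and $\|\cdot\|_k$ is the $C^k$ norm on $\mathbb B$. Spaces of smooth maps carry the Fréchet topology of convergence of all derivatives on compact sets. We denote by $\mathcal S$ the space of smooth pairs $(f,h)$, and by $\mathcal S_0$ the subspace where $h$ does not depend on $u$. The ring of real formal power series at a point $a$ is $\mathcal O_a$, with maximal ideal $\mathfrak m$. The distance from a point to a set is $d(\cdot,\cdot)$.

## 2 Preliminaries

### 2.1 Indistinguishability with Multiplicity

For a family $F$ of smooth functions on $\mathbb B$, let $\langle F\rangle_a\subseteq\mathcal O_a$ be the ideal generated by their Taylor series. A vector-valued map is identified with the family of its components.

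**Definition 1 (Multiplicity).** The multiplicity of $F$ is
$$\mu(F):=\sum_{a\in\mathcal X}\dim\mathcal O_a/\langle F\rangle_a\ \in\mathbb N\cup\{\infty\}.$$

Only common zeros contribute, and a zero contributes $1$ exactly when the differentials have rank $n_x$ there. By Nakayama's lemma,
$$\dim\mathcal O_a/(\langle F\rangle_a+\mathfrak m^j)\ \ge\ \min\{j,\ \dim\mathcal O_a/\langle F\rangle_a\}. \tag{3}$$
By the same lemma, if $a$ contributes $\ell<\infty$, then $\mathfrak m^\ell\subseteq\langle F\rangle_a$, also in the ring of smooth germs. Such a zero is therefore isolated. Since $\mathcal O_a$ is Noetherian and $\mathcal X$ is compact, a family of finite multiplicity has a finite subfamily with the same multiplicity.

Let $\mathcal U_\tau$ be the set of inputs of class $\mathcal U$ on $[-\tau,0]$. It is compact for uniform convergence. Let $\phi_u(s,x)$ be the solution with $\phi_u(0,x)=x$. We call $\tau>0$ *admissible* if this solution exists on $[-\tau,0]$ for all $(u,x)\in\mathcal U_\tau\times\mathbb B$. Every small $\tau$ is admissible, and an admissible $\tau$ remains so for nearby systems. Put
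$$Y_u(s,x):=h(\phi_u(s,x),u(s)).$$

**Definition 2 (Multiplicity of an indistinguishable set).** For $(u,x)\in\mathcal U_\tau\times\mathcal X$, $\mu(u,x)$ is the multiplicity of the family
$$\{Y_u(s,\cdot)-Y_u(s,x):\ s\in[-\tau,0]\}. \tag{4}$$

The common zeros of (4) are the states that cannot be distinguished from $x$ on the window $[-\tau,0]$.

### 2.2 $p$-Valued Maps

We denote by $\mathcal A_p(\mathbb R^n)$ the space of unordered $p$-tuples, with repetitions allowed and with the distance
$$\mathcal G(S,S'):=\min_{\sigma}\max_i|s_i-s'_{\sigma(i)}|,$$
where $\sigma$ ranges over permutations. The concatenation of two tuples is $D+D'$. We write $D\le S$ if $S=D+D'$ for some, possibly empty, $D'=:S-D$.

For $1\le k\le p$, there is a Lipschitz *insertion map* $I_k:\mathcal A_p\times\mathcal A_k\to\mathcal A_p$ such that
$$D\le I_k(S,D)\ \text{ always},\qquad I_k(S,D)=S\ \text{ if }D\le S. \tag{5}$$
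Indeed, $\mathcal G$ is equivalent to the $1$-Wasserstein distance, which is a norm of the difference of the counting measures. Hence $(S,D)\mapsto S-D$ is Lipschitz on $\{D\le S\}$. Extend this map by Lemma 6 and add $D$.

## 3 Problem Statement

Our only hypothesis on the system is the following.

**Assumption 1 (Bounded multiplicity).** There are an admissible $\tau$, an integer $p\ge1$ and a compact set $\mathcal E\subseteq\mathcal U_\tau\times\mathcal X$ such that $\mu(u,x)\le p$ on $\mathcal E$.

We say that it holds *globally* if $\mathcal E=\mathcal U_\tau\times\mathcal X$.

**Example 1.** Let $\dot x_1=-x_1+x_2^2+ux_2$, $\dot x_2=0$, $y=x_1$. Under a constant input, $(x_1,x_2)$ and $(x_1,-u-x_2)$ are indistinguishable. They merge at $x_2=-u/2$, where both cardinality and rank drop. For any input,
$$Y_u(0,x)=x_1,\qquad Y_u(-\tau,x)=e^\tau x_1+(1-e^\tau)x_2^2+c(u)x_2$$
for some number $c(u)$. Thus (4) fixes $x_1$ and imposes a quadratic equation on $x_2$. Assumption 1 holds globally with $p=2$.

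We address three questions.

1. Under Assumption 1, can $p$ estimates be extracted from (2), continuously and robustly, so that one of them is always close to the state?
2. Which systems satisfy Assumption 1, and with which $p$?
3. Can another estimator do better?

## 4 Existence of a Hölder $p$-Valued Inverse

**Theorem 1.** *Let $\mathcal F\subset C^\infty(\mathbb B,\mathbb R^d)$ be compact, with $\mu(F)\le p$ for all $F\in\mathcal F$. There exist $k\in\mathbb N$, $\varepsilon,L>0$ and a continuous map $\mathcal Z:C^k(\mathbb B,\mathbb R^d)\to\mathcal A_p(\mathbb R^{n_x})$ such that:*

*(i) $\mathcal G(\mathcal Z(F-z),\mathcal Z(F-z'))\le L|z-z'|^{1/p}$ for all $F$ and all $z,z'\in\mathbb R^d$;*

*(ii) if $F$ is within $\varepsilon$ of $\mathcal F$ in the $C^k$ norm, every zero of $F$ in $\mathcal X$ belongs to $\mathcal Z(F)$.*

For a single smooth map $T$, take $\mathcal F=\{T-T(x):x\in\mathcal X\}$. Then $T^{\rm inv}(z):=\mathcal Z(T-z)$ is Hölder and $x\in T^{\rm inv}(T(x))$ on $\mathcal X$.

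The proof has two parts. We first show that each scalar projection of the zeros solves a monic equation of degree $p$. We then rebuild $p$ points from finitely many projections.

Say that a map $\Phi$ is *Lipschitz along constants* if, for some $L$, $|\Phi(F)-\Phi(F')|\le L|F-F'|$ whenever $F-F'$ is constant.

**Lemma 1.** *Let $F_0\in C^\infty(\mathbb B,\mathbb R^d)$ with $\mu(F_0)\le p$. There exist $k$ and an open ball $\mathcal N$ of $C^k(\mathbb B,\mathbb R^d)$, centered at $F_0$, such that:*

*(a) $\mu(F)\le p$ for every smooth $F\in\mathcal N$;*

*(b) for each unit vector $\omega$, there are monic real polynomials $P_\omega[F]$ of degree $p$, $F\in\mathcal N$, with $P_\omega[F](\omega\cdot x)=0$ at every zero $x\in\mathcal X$ of $F$. Their coefficients are bounded, continuous in $F$, and Lipschitz along constants.*

**Proof.** If $F_0$ has no zero in $\mathcal X$, take $P_\omega(s)=s^p$. Otherwise, let $S$ be its zero set in $\mathcal X$ and $\ell=\mu(F_0)$. Choose polynomials $e_1=1,e_2,\dots,e_\ell$ forming a basis of $\bigoplus_{a\in S}\mathcal O_a/\langle F_0\rangle_a$, and put
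$$F_w:=F_0+\sum_iw_ie_i,\qquad w\in(\mathbb R^d)^\ell .$$

*Division on a fixed neighborhood.* Consider the smooth germs in $(x,w)$ along $S\times\{0\}$, modulo the components of $F_w(x)$. By Lemma 7 and Nakayama's lemma, the $e_i$ generate this module over the smooth germs in $w$. So every $g\in C^\infty(\mathbb B)$ can be written
$$g(x)=\sum_i\alpha_i(w)e_i(x)+\beta(x,w)F_w(x)\qquad\text{for } d(x,S)\le\rho,\ |w|\le\rho, \tag{6}$$
with smooth $\alpha,\beta$ and some small $\rho\in\{1/j:j\ge1\}$.

For fixed $\rho$, the triples $(g,\alpha,\beta)$ satisfying (6) form a Fréchet space. The projections of these countably many spaces cover $C^\infty(\mathbb B)$. By Baire's theorem and Lemma 8, one of the projections is onto and open. Fix the corresponding $\rho$. Openness gives $k$ and $c$ such that every smooth $g$ has a smooth decomposition with
$$\|\alpha\|_{C^1}+\|\beta\|_{C^0}\le c\|g\|_k. \tag{7}$$

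Every $g\in C^k$ is the sum of an absolutely convergent series of smooth functions. It therefore has a decomposition with $\alpha\in C^1$ and $\beta\in C^0$. By the second part of Lemma 8, we can choose $(\alpha[g],\beta[g])$ continuous in $g\in C^k$ and zero at $g=0$. Fix $a\in S$. Applying this choice to $g-g(a)$ and adding $g(a)$ to $\alpha_1$, we may assume that adding a constant to $g$ only adds that constant to $\alpha_1$.

*Reduction to $F_w$.* Apply this to each component of $g=F-F_0$, so that $\beta$ becomes a $d\times d$ matrix. For $\mathcal N$ small:

- $\alpha[g]$ is a $\frac12$-contraction of the ball $|w|\le\rho$;
- $|\beta[g]|\le\frac12$;
- all zeros of $F$ in $\mathcal X$ satisfy $d(x,S)<\rho$.

The fixed point $w=w(F)$ of $\alpha[g]$ is continuous in $F$ and Lipschitz along constants. At this point, (6) gives
$$F=(I+\beta(\cdot,w))F_w\qquad\text{for } d(x,S)\le\rho. \tag{8}$$
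Next, apply (6) to the functions $x_je_i$. With $e=(e_1,\dots,e_\ell)^\top$, we get smooth matrices $M_j(w)$ such that
$$x_j\,e(x)\equiv M_j(w)\,e(x)\pmod{F_w}. \tag{9}$$
A zero $x\in\mathcal X$ of $F$ is a zero of $F_w$ by (8). Since $e(x)\ne0$, the number $\omega\cdot x$ is then an eigenvalue of $\sum_j\omega_jM_j(w)$. This proves (b) with
$$P_\omega[F](s)=s^{p-\ell}\det\Big(sI-\sum_j\omega_jM_j(w(F))\Big).$$

For (a), use instead a smooth decomposition satisfying (7). Then (8) shows that $F$ and $F_w$ generate the same ideals at the zeros of $F$. Take finitely many of these zeros and any $j$. In $\bigoplus_a\mathcal O_a/(\langle F\rangle_a+\mathfrak m^j)$, the span of the $e_i$ contains $1$ and, by (9), is stable under multiplication by the coordinates. It contains the image of every polynomial, hence is the whole space. By (3), $\mu(F)\le\ell$. ∎

The roots obtained for different directions $\omega$ need not be the projections of a common $p$-tuple, because some of them correspond to no zero of $F$. The next lemma allows for such roots.

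**Lemma 2.** *There exist unit vectors $\omega_1,\dots,\omega_M\in\mathbb R^n$ and a Lipschitz map $\Psi:\mathcal A_p(\mathbb R)^M\to\mathcal A_p(\mathbb R^n)$ such that*
$$\omega_i\cdot x\in W_i\ \text{ for all } i\quad\Longrightarrow\quad x\in\Psi(W_1,\dots,W_M).$$

**Proof.** Let $b_1=0$, $b_{k+1}=2b_k+k^2(n-1)$ and $M=b_{p+1}+1$. Choose the $\omega_i$ so that any $n$ of them are linearly independent. There is then $c>0$ such that, for every $v\in\mathbb R^n$,
$$|\omega_i\cdot v|\ge c|v|\quad\text{for all but at most } n-1\text{ indices } i. \tag{10}$$
Equip $\mathcal A_p(\mathbb R)^M$ with the maximum distance. Say that $D\in\mathcal A_k(\mathbb R^n)$ *fits* $W$ if $\omega_i\cdot D\le W_i$ for all but at most $b_k$ indices.

By downward induction on $k$, we construct Lipschitz maps $\Psi_k$ such that $D\le\Psi_k(W)$ whenever a $k$-tuple $D$ fits $W$. Then $\Psi=\Psi_1$ proves the lemma. No $(p+1)$-tuple fits any $W$, so $\Psi_{p+1}$ can be constant.

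Suppose that $\Psi_{k+1}$ is given. Let $D=(x_a)$ and $D'=(x'_b)$ be $k$-tuples fitting $W$ and $W'$ respectively, and let $\epsilon\ge0$ be the distance from $W$ to $W'$. We claim that
$$\mathcal G\big(I_k(\Psi_{k+1}(W),D),\ I_k(\Psi_{k+1}(W'),D')\big)\le C\epsilon, \tag{11}$$
with $C$ independent of these data. This is clear if $\mathcal G(D,D')\le\rho:=\epsilon/c$.

Otherwise, join $a$ to $b$ when $|x_a-x'_b|\le\rho$. This bipartite graph has no perfect matching. By Hall's theorem, some set $J'$ of indices $b$ has a set of neighbors $J$ with $|J|<|J'|$. Take $J'$ minimal. The graph on $J\cup J'$ is then connected, so the points $x'_b$, $b\in J'$, lie within $2k\rho$ of one another. Let $x'$ be one of them.

Call an index $i$ good if $\omega_i\cdot D\le W_i$, $\omega_i\cdot D'\le W'_i$, and the inequality in (10) holds for all the vectors $x_a-x'_b$. At most $b_{k+1}$ indices are not good.

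For a good $i$, assign distinct entries of $W_i$ to the $x_a$ and distinct entries of $W_i'$ to the $x'_b$, equal to their projections. Match $W'_i$ with $W_i$ within distance $\epsilon$. The entries assigned to $J'$ are matched with $|J'|$ entries of $W_i$. None of these is assigned to an index $a\notin J$, because $|\omega_i\cdot(x_a-x'_b)|>c\rho=\epsilon$ for such $a$ and $b\in J'$. Since $|J|<|J'|$, one of them is unassigned. It lies within $\epsilon+2k\rho$ of $\omega_i\cdot x'$, and we move it to $\omega_i\cdot x'$.

Doing this for each good $i$ yields $\tilde W$, within $(1+2k/c)\epsilon$ of $W$, such that $D+x'$ fits $\tilde W$. Hence $D\le\Psi_{k+1}(\tilde W)$, and (5) gives
$$I_k(\Psi_{k+1}(\tilde W),D)=\Psi_{k+1}(\tilde W).$$
Therefore $I_k(\Psi_{k+1}(W),D)$ is within $O(\epsilon)$ of $\Psi_{k+1}(W)$. The same holds for $(W',D')$ by symmetry, which proves (11).

By (11), the formula $\Psi_k(W):=I_k(\Psi_{k+1}(W),D)$ does not depend on the fitting $k$-tuple $D$, and it is Lipschitz on the set of $W$ admitting one. We extend it by Lemma 6. It has the required property by (5). ∎

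**Proof of Theorem 1.** Lemma 1 attaches to each element of $\mathcal F$ an integer and a ball. By compactness, finitely many of these balls, with centers $F_a$, integers $k_a$ and radii $r_a$, still cover $\mathcal F$ when their radii are divided by $4$. Let $k=\max k_a$ and $\varepsilon=\min r_a/4$.

Let $\chi_a(F)\in[0,1]$ be a Lipschitz function of $\|F-F_a\|_{k_a}$, equal to $1$ up to $r_a/2$ and to $0$ beyond $3r_a/4$. Put $\theta_a=\chi_a/\max\{1,\sum_b\chi_b\}$ and
$$P_i[F](s):=\sum_a\theta_a(F)\,P^a_{\omega_i}[F](s)+\Big(1-\sum_a\theta_a(F)\Big)s^p .$$
These polynomials are monic of degree $p$. Their coefficients are bounded, continuous and Lipschitz along constants on all of $C^k$. Within $\varepsilon$ of $\mathcal F$ we have $\sum_a\theta_a=1$, so $P_i[F](\omega_i\cdot x)=0$ at every zero $x\in\mathcal X$ of $F$.

Let $W_i(F)$ be the tuple of real parts of the roots of $P_i[F]$, and set $\mathcal Z(F):=\Psi(W(F))$. Lemma 9 gives continuity and (i), and Lemma 2 gives (ii). ∎

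## 5 Convergence of the KKL Observer

### 5.1 Set-Valued Convergence and Robustness

Multiply $f$ by a compactly supported function of $x$ that equals $1$ near all the points $\phi_u(s,x)$, with $s\in[-\tau,0]$, $u\in\mathcal U_\tau$ and $x\in\mathbb B$. Let $\breve\phi(s;t,x)$ be the solution of the modified system passing through $x$ at time $t$. The KKL transformation is
$$T(t,x):=\int_0^te^{A(t-s)}B\,h(\breve\phi(s;t,x),u(s))\,ds .$$
For a solution of (1) lying in $\mathcal X$ on $[0,t]$, every solution of (2) satisfies
$$z(t)-T(t,x(t))=e^{At}z(0)+\int_0^te^{A(t-s)}B\nu(s)\,ds. \tag{12}$$
For $t\ge\tau$, we write $u_t:=u(t+\cdot)\in\mathcal U_\tau$.

**Theorem 2.** *Let Assumption 1 hold and let $\lambda>0$. There exist a diagonal Hurwitz matrix $A$, a matrix $B$ and a constant $L$ with the following property. For each $u\in\mathcal U$, there is a continuous map $T^{\rm inv}:\mathbb R_{\ge0}\times\mathbb R^{n_z}\to\mathcal A_p(\mathbb R^{n_x})$, with $T^{\rm inv}(t,\cdot)$ depending only on $u|_{[0,t]}$, such that*
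$$\mathcal G(T^{\rm inv}(t,z),T^{\rm inv}(t,z'))\le L|z-z'|^{1/p}\qquad\text{for all } t,z,z'.$$
*Moreover, let $t\ge\tau$ and let $x$ be a solution lying in $\mathcal X$ on $[0,t]$, with $(u_t,x(t))\in\mathcal E$. Then, for every $z(0)$ and every noise $\nu$,*
$$d\big(x(t),T^{\rm inv}(t,z(t))\big)\le L\Big(e^{-\lambda t}|z(0)|+\sup_{s\in[0,t]}e^{-\lambda(t-s)}|\nu(s)|\Big)^{1/p}. \tag{13}$$

**Proof.** For each $(u,x)\in\mathcal E$, finitely many times $s$ in (4) already give multiplicity at most $p$. By Lemma 1(a), the same times work near $(u,x)$. Adding times cannot increase the multiplicity. By compactness, there are $s_1,\dots,s_N\in[-\tau,0]$ such that all the maps
$$F_{u,x}:=\big(Y_u(s_i,\cdot)-Y_u(s_i,x)\big)_{i\le N},\qquad(u,x)\in\mathcal E,$$
have multiplicity at most $p$. They form a compact subset of $C^\infty$, for which Theorem 1 provides $k$, $\varepsilon$ and $\mathcal Z$.

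We choose the filter only now, once $k$ is fixed. For $s\in[-t,0]$, put $Y(s,\cdot):=h(\breve\phi(t+s;t,\cdot),u(t+s))$. By Grönwall's lemma, there are $c,\gamma$, independent of $u$ and $t$, with
$$\|Y(s,\cdot)\|_k\le ce^{\gamma|s|}.$$
On $[-\tau,0]$, the map $s\mapsto Y(s,\cdot)=Y_{u_t}(s,\cdot)$ is uniformly Lipschitz into $C^k$. Increasing $\lambda$ if needed, assume $\lambda\ge\gamma$.

Let $\varrho_i$ be a continuous probability density supported in $[-\tau,0]$, within distance $\eta$ of $s_i$. The function $\varrho_i(s)e^{-(\lambda+1)s}$ is a continuous function of $e^s\in[0,1]$. Approximating it within $\eta$ by a polynomial, we get kernels $\kappa_i(s)=\sum_{j=1}^{J}c_{ij}e^{(\lambda+j)s}$ with
$$\int_{-\infty}^0|\kappa_i(s)-\varrho_i(s)|\,e^{\gamma|s|}ds\le\eta .$$
Take
$$A=-\operatorname{diag}(\lambda+1,\dots,\lambda+J)\otimes I_q,\qquad B=(1,\dots,1)^\top\otimes I_q,\qquad C=(c_{ij})\otimes I_q .$$
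The $i$-th block of $CT(t,\cdot)$ is $\int_{-t}^0\kappa_i(s)Y(s,\cdot)\,ds$. Hence, for $\eta$ small,
$$\big\|CT(t,\cdot)-(Y_{u_t}(s_i,\cdot))_{i\le N}\big\|_k\le\varepsilon/2\qquad\text{for all } u\in\mathcal U,\ t\ge\tau .$$

Define
$$T^{\rm inv}(t,z):=\mathcal Z\big(CT(t,\cdot)-Cz\big).$$
This map is continuous, causal in $u$, and uniformly Hölder in $z$. If $(u_t,x(t))\in\mathcal E$, the map $CT(t,\cdot)-CT(t,x(t))$ is within $\varepsilon$ of $F_{u_t,x(t)}$ and vanishes at $x(t)$. Thus $x(t)\in T^{\rm inv}(t,T(t,x(t)))$. The Hölder bound, (12) and $|e^{At}|\le e^{-(\lambda+1)t}$ give (13). ∎

**Remark 1.** Inequality (13) applies simultaneously to all the solutions covered by the theorem that are compatible with the measurement. When there are fewer than $p$ of them, some estimates may be spurious. Under the stronger hypotheses of [7], that paper gives more: a Lipschitz inverse and convergence in the Hausdorff distance.

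### 5.2 Convergence of Continuous Selections

**Corollary 1.** *Let Assumption 1 hold globally and let $\nu=0$. Suppose that, under $u$, the output is generated by $p$ solutions that remain in $\mathcal X$ at mutual distances at least $\eta>0$. Then $T^{\rm inv}(t,z(t))$ converges exponentially, for $\mathcal G$, to the tuple of these solutions. Every continuous selection converges exponentially to one of them.*

**Proof.** Once the right-hand side of (13) is below $\eta/3$, the balls of that radius around the $p$ solutions are disjoint. Each contains one of the $p$ estimates, hence exactly one. A continuous selection cannot pass from one ball to another. ∎

## 6 Genericity of the Assumption and Optimality

### 6.1 Assumption 1 Is Generic

**Theorem 3.**

*(i) There is an integer $p$, depending only on $(n_x,n_u,n_y)$ and equal to $p^*$ if $n_u<5n_y$, such that the systems satisfying Assumption 1 globally with this $p$ form an open and dense subset of $\mathcal S$. If $n_u<n_x$, the same holds in $\mathcal S_0$.*

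*(ii) In any dimensions, fix a smooth $f$, an admissible $\tau$ and $\eta>0$. For an open and dense set of maps $h(x,u)$, and also of maps $h(x)$, Assumption 1 holds with $p=p^*$ and*
$$\mathcal E=\Big\{(u,x):\ \max_{s,s'\in[-\tau,0]}|Y_u(s,x)-Y_u(s',x)|\ge\eta\Big\}.$$

Since $f$ is arbitrary in (ii), the state may include any number of unknown constant parameters.

The value $p^*$ comes from a count. Maintaining multiplicity $\ell$ imposes $(\ell-1)n_y$ constraints at each instant, while only $n_u$ inputs are available. We justify this count first away from steady states, and then at steady states.

A *configuration* is a tuple $(x_1,\dots,x_b,u)$ with distinct $x_j$. Its *$r$-jet* is the pair $(\mathbf f,\mathbf h)$ of lists of all partial derivatives, of order at most $r$, of the components of $f$ and $h$ at the points $(x_j,u)$. In $\mathcal S_0$, the list $\mathbf h$ contains only derivatives in $x$. We write $\#\mathbf h$ for its length, and $\operatorname{td}(\mathbf h|\mathbf f)$ for the transcendence degree of $\mathbb Q(\mathbf f,\mathbf h)$ over $\mathbb Q(\mathbf f)$.

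**Lemma 3.** *The following holds in $\mathcal S$ and in $\mathcal S_0$.*

*(a) Given a real algebraic set of jets of codimension greater than $bn+m$, the systems having no jet in it form a residual set. In $\mathcal S_0$, codimension greater than $bn$ suffices if the set is defined by conditions on $\mathbf h$ alone.*

*(b) For a residual set of systems, all jets at all configurations satisfy*
$$\operatorname{td}(\mathbf h|\mathbf f)\ge\#\mathbf h-bn-m, \tag{14}$$
$$\operatorname{td}(\mathbf f|\mathbf h)\ge\#\mathbf f-bn-m. \tag{15}$$
*For every fixed $f$, (14) holds for a residual set of $h$.*

**Proof.** Let $\Gamma$ be a submanifold of jets of codimension greater than $bn+m$. The systems whose jet belongs to a given compact part of $\Gamma$, somewhere on a given compact set of configurations, form a closed set.

Add to a system a polynomial $\pi$ of fixed large degree. By Hermite interpolation, the map sending (configuration, $\pi$) to the jet is transverse to $\Gamma$. The preimage of $\Gamma$ thus has smaller dimension than the space of polynomials, and its projection to that space has measure zero. So the closed sets above have empty interior.

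This proves (a), because an algebraic set is a finite union of submanifolds. For the second statement of (a), omit $u$ from the configuration.

If (14) fails, there are $bn+m+1$ entries of $\mathbf h$, each algebraic over the field generated by $\mathbf f$ and the remaining entries. Each is a simple root of its minimal polynomial. Clearing denominators, we see that the jet lies on one of countably many submanifolds of codimension $bn+m+1$, to which variations of $\mathbf h$ alone are transverse. The argument above applies, perturbing $h$ only. The proof of (15) is symmetric. ∎

We use (14) in the following form. If $\mathbf h$ satisfies $N$ independent affine equations, with coefficients in a field of transcendence degree at most $e$ over $\mathbb Q(\mathbf f)$, then
$$N-e\le bn+m. \tag{16}$$
By (15), the same holds with $\mathbf f$ and $\mathbf h$ exchanged.

**Lemma 4.** *Let $\tau$ be admissible, let $\mu(u,x)>p^*$, and put $y(s)=Y_u(s,x)$.*

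*(a) If the system satisfies (14), then $y$ is constant.*

*(b) For a residual set of systems in $\mathcal S$, and in $\mathcal S_0$ if $m<n$, the input $u$ is also constant, and every common zero of (4) in $\mathcal X$ is an equilibrium of $f(\cdot,u)$.*

**Proof.** Let $\ell=p^*+1$, so that $q(\ell-1)>m$.

*Step 1: a solution with values in an algebra.* There are distinct common zeros $a_1,\dots,a_b$ of (4), and nonzero quotients $\mathcal Q_j$ of the corresponding local algebras in Definition 1, such that $\mathcal Q=\bigoplus_j\mathcal Q_j$ has dimension $\ell$. To obtain them, truncate at $\mathfrak m^\ell$ using (3). Then lower the dimension one unit at a time, dividing by a line in the last nonzero power of a maximal ideal.

Let $x_j(s)=\phi_u(s,a_j)$, and let $\chi(s)\in\mathcal Q^n$ be the image of the Taylor series of $\phi_u(s,\cdot)$ at the $a_j$. For a smooth function $g$, define $g(\chi,u)\in\mathcal Q$ by substituting the $j$-th component of $\chi$ into the Taylor series of $g(\cdot,u)$ at $x_j$. This is a finite sum, and
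$$\dot\chi=f(\chi,u),\qquad h(\chi,u)=y\cdot1_{\mathcal Q}. \tag{17}$$
Since $\phi_u(s,\cdot)$ is an injective local diffeomorphism, every element of $\mathcal Q$ equals $g(\chi(s))$ for some smooth function $g$ of $x$.

*Step 2: replacing the input by a power series.* Choose a basis of $\mathcal Q$ consisting of the units of the $\mathcal Q_j$ and of bases of their maximal ideals. Let $\mathcal R$ be the $\mathbb Q$-algebra of functions of $s$ generated by:

- the structure constants of $\mathcal Q$;
- the coordinates of $\chi$ and $u$;
- all derivatives of $f$ and $h$, evaluated at $(x_j(s),u(s))$.

It is a countable set of Lipschitz functions. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, for almost every $s_0$, all $g\in\mathcal R$ are differentiable at $s_0$, and $g(s_0)=0$ implies $\dot g(s_0)=0$.

Fix such an $s_0$. The rule $\delta(g(s_0)):=\dot g(s_0)$ defines a derivation from a subring of $\mathbb R$ into $\mathbb R$. In characteristic zero, it extends to a derivation $\delta$ of the field $\mathbb R$. The map
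$$c\mapsto c^*:=\sum_{i\ge0}\delta^i(c)\,t^i/i!$$
is a ring homomorphism $\mathbb R\to\mathbb R[[t]]$ that turns $\delta$ into $d/dt$. Since $\delta$ kills the structure constants, it also defines, coordinate by coordinate, a ring homomorphism $\mathcal Q\to\mathcal Q[[t]]$. Let $\chi^*,x_j^*,u^*,y^*$ be the images of the values at $s_0$.

For each derivative $g$ of $f$ or $h$, we have $g(x_j,u)^*=\hat g(x_j^*,u^*)$, where $\hat g$ is the Taylor series at $(x_j,u)(s_0)$. Indeed, both families of series have the same constant terms and obey the same chain rule in $t$, so their coefficients agree by induction on the order. Applying the homomorphism to (17) now gives
$$\frac{d\chi^*}{dt}=\hat f(\chi^*,u^*),\qquad\hat h(\chi^*,u^*)=y^*\cdot1_{\mathcal Q}. \tag{18}$$

*Step 3: counting equations.* Fix $k$ and use jets of order $r=k+\ell$. Consider the linear map
$$\Theta:\ g\longmapsto\hat g(\chi^*,u^*)\in\mathcal Q[[t]]/(t^k).$$
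It depends only on the derivatives of $g$ of order at most $r$ at the $b$ points. When we apply it to $h$ in $\mathcal S_0$, we restrict it to functions of $x$.

Its image is a subalgebra that projects onto $\mathcal Q$ modulo $t$, by Step 1. Call a series in $\mathbb R[[t]]$ a *clock* if its coefficient of $t$ is nonzero. If the image contains a clock, it contains $t$. Then $\Theta$ is onto, and has rank $\ell k$.

The image contains the components of $y^*$ by (18). In $\mathcal S$, it also contains those of $u^*$. Suppose that one of these is a clock. The second equation of (18), modulo $t^k$, then consists of $q\ell k$ independent affine equations on $\mathbf h$.

By the first equation of (18), their coefficients lie in the field generated by $\mathbf f$, the structure constants, $\chi(s_0)$, and the first $k$ coefficients of $u^*$ and $y^*$. Its transcendence degree over $\mathbb Q(\mathbf f)$ is at most $(m+q)k+\ell^3+n\ell$. As $q\ell>m+q$, this contradicts (16) for large $k$.

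Therefore $\dot y=0$ almost everywhere, which proves (a). In $\mathcal S$, we also obtain that $u$ is constant.

*Step 4: the input is constant in $\mathcal S_0$ when $m<n$.* We may assume (15). We may also assume that each level set of $h$ contains at most $q$ points where $\operatorname{rank}dh<q$. Indeed, for $b=q+1$ such points, the conditions have codimension at least $(b-1)q+b(n-q+1)=bn+1$, so Lemma 3(a) applies.

Suppose that $u$ is not constant. Choose $s_0$ as in Step 2 with $\dot u(s_0)\ne0$. Since $y$ is constant, we may also require that $\dot x_j(s_0)=0$ whenever $\operatorname{rank}dh(x_j(s_0))<q$, as this excludes only a null set of times. Some component of $u^*$ is a clock, so $\Theta$ is onto on functions of $(x,u)$.

If $\dot x_j(s_0)=0$, then $x_j^*$ is constant and $\hat f(x_j^*,u^*)=0$. This gives $nk$ independent equations on $\mathbf f$, over a field of transcendence degree at most $mk$. Since $m<n$, (16) excludes it. Hence $dh$ has rank $q$ at every $x_j(s_0)$.

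By the formal implicit function theorem, the second equation of (18) expresses, in each $\mathcal Q_j[[t]]$, $q$ components of $\chi^*$ in terms of the other $n-q$. So the structure constants and the coefficients of $\chi^*$ and $u^*$ up to order $k$ have transcendence degree at most $(n-q)\ell k+mk+O(1)$ over $\mathbb Q(\mathbf h)$. Over the field they generate, the first equation of (18) gives $n\ell k$ independent affine equations on $\mathbf f$. Since $q\ell>m$, this contradicts (16).

*Step 5: equilibria.* Now $u$ and $y$ are constant. Suppose that a common zero $a$ of (4) is not an equilibrium. Repeat Steps 2 and 3 with $\mathcal Q=\mathbb R$ and $a_1=a$. The series $u^*$ and $y^*$ are constant, and some component of $x_1^*$ is a clock. We get $qk$ independent equations on $\mathbf h$, over a field whose transcendence degree over $\mathbb Q(\mathbf f)$ is bounded in $k$. This contradicts (16). ∎

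At an equilibrium $a$ of $f(\cdot,u)$, define the ideal
$$\mathcal J_a:=\big\langle h-h(a,u),\ L_fh,\ L_f^2h,\dots\big\rangle_a ,$$
where $L_f$ is the Lie derivative at fixed $u$. Modulo each power of $\mathfrak m$, we have $Y_u(s,\cdot)=e^{sL_f}h$. Ideals of $\mathcal O_a$ are closed in the $\mathfrak m$-adic topology. So, if $a$ is a common zero of (4), that family generates $\mathcal J_a$.

**Lemma 5.** *There is an integer $p$, depending only on $(n,m,q)$ and equal to $p^*$ if $m<5q$, such that the following holds on a residual subset of $\mathcal S$ and of $\mathcal S_0$. For all $u\in\mathbb R^m$ and $y\in\mathbb R^q$,*
$$\sum_{a:\ f(a,u)=0,\ h(a,u)=y}\dim\mathcal O_a/\mathcal J_a\ \le\ p .$$

**Proof.** Let $\ell=p^*+1$. We work with complex jets and use only derivatives in $x$. The real points of a complex algebraic set have real codimension at least equal to its complex codimension.

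*A dimension count.* Fix local complex algebras $\mathcal Q_1,\dots,\mathcal Q_b$ of total dimension $\ell$. Consider the tuples $(\chi,\Delta,y,\mathbf f,\mathbf h)$ in which:

- $\chi$ consists of $n$ generators of the maximal ideal of each $\mathcal Q_j$;
- $\Delta$ consists of a derivation of each $\mathcal Q_j$;
- $y\in\mathbb C^q$;
- the $\ell$-jet $(\mathbf f,\mathbf h)$, in coordinates centered at the $b$ points, satisfies $\hat f(\chi)=\Delta\chi$ and $\hat h(\chi)=y\cdot1$.

The last line imposes $(n+q)\ell$ independent affine equations on the jet. Let $N$ be the dimension of the space of jets and $e$ that of the space of $\Delta$. The tuples form a variety of dimension at most
$$n(\ell-b)+e+q+N-(n+q)\ell .$$
The group $\prod_j\operatorname{Aut}\mathcal Q_j$ has dimension $e$, since its Lie algebra is the space of $\Delta$. It acts freely on the tuples without changing the jet. The jets that occur therefore lie in an algebraic set of codimension at least
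$$bn+q(\ell-1)>bn+m .$$
By Lemma 3(a), a residual set of systems avoids it.

Taking $b=\ell$ and all $\mathcal Q_j=\mathbb C$ shows that, in all dimensions, the sum in the lemma has at most $p^*$ terms.

*The case $m<5q$.* Here $\ell\le6$. By Lemma 10, there are finitely many choices of $(\mathcal Q_j)$, and we exclude all of them.

Suppose that the sum is at least $\ell$. By (3), the complexification of $\bigoplus_a\mathcal O_a/(\mathcal J_a+\mathfrak m^\ell)$ has dimension at least $\ell$. The derivation $L_f$ acts on it and preserves the maximal ideals. An eigenvector of $L_f$ in the last nonzero power of a maximal ideal spans an invariant ideal. Dividing by such ideals repeatedly, we reach an algebra of dimension $\ell$ on which $L_f$ induces a derivation $\Delta$. With $\chi$ the image of the centered coordinates, this is one of the excluded tuples.

*The general case.* It remains to bound each term. Among the $r$-jets of $(f,h)$ at the origin with $f(0)=0$, let $V_r$ be the set where
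$$\dim\mathcal O/(\mathcal J+\mathfrak m^{r+1})>r .$$
This is a rank condition, so $V_r$ is algebraic. By (3), every extension of a jet outside $V_r$ has $\dim\mathcal O/\mathcal J\le r$. In particular, $V_{r+1}$ is contained in the preimage of $V_r$.

We claim that $\operatorname{codim}V_r\to\infty$. Otherwise, this nondecreasing sequence is eventually equal to some $c$. Each irreducible component of $V_{r+1}$ of codimension $c$ is then the full preimage of such a component of $V_r$. The number of these components is positive and nonincreasing, hence eventually constant. So, for some $r\ge1$, there is an $r$-jet all of whose extensions have $\dim\mathcal O/\mathcal J=\infty$.

Represent this jet by polynomials of degree at most $r$ in $\xi\in\mathbb C^n$. Add $2^j\xi_j^{r+1}$ to each $f_j$, and $\sum_j\xi_j^{r+1}$ to $h_1$. The leading homogeneous part of $L_f^ih_1$ is now a positive multiple of
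$$\sum_j\xi_j^{r+1}\eta_j^i,\qquad\eta_j:=2^j\xi_j^r .$$
Suppose that these forms vanish at $\xi$ for $i=0,\dots,n-1$. By the Vandermonde determinant, $\sum_{j:\eta_j=\eta}\xi_j^{r+1}=0$ for every value $\eta$. If $\eta\ne0$, the terms have moduli $(2^{-j}|\eta|)^{(r+1)/r}$, and the largest exceeds the sum of the others. Hence $\xi=0$.

The polynomials $h_1-h_1(0),L_fh_1,\dots,L_f^{n-1}h_1$ thus have no common zero at infinity, so they have finitely many complex zeros. Therefore $\dim\mathcal O/\mathcal J<\infty$, a contradiction that proves the claim.

Choose $r$ with $\operatorname{codim}V_r>m$. Together with the equation $f=0$, this gives codimension greater than $n+m$. By Lemma 3(a), generically each term is at most $r$, and $p=p^*r$ works. ∎

**Proof of Theorem 3.** Residual sets are dense. Density in (i) follows from Lemmas 4(b) and 5, and in (ii) from Lemmas 3(b) and 4(a).

For openness, consider a system with the stated property for some $\tau$. Suppose that a sequence of systems converging to it has pairs $(u_i,x_i)$, in the respective sets $\mathcal E$, of multiplicity greater than $p$. A subsequence converges to a pair $(u,x)$ in the set $\mathcal E$ of the limit system. Finitely many times $s$ give multiplicity at most $p$ at $(u,x)$. By Lemma 1(a), they do so along the subsequence for large $i$, a contradiction. ∎

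The next example shows that some restriction on the dimensions is needed to have $p=p^*$ in (i).

**Example 2.** Take $n_x=4$, $n_y=1$, $0\in\mathcal X$ and
$$f=v+Vx,\qquad h=c^\top x,\qquad u=(v,V,c)\in\mathbb R^{24}.$$
By the inverse function theorem, every nearby system has a small constant input for which $f$, $\partial_xf$ and $\partial_xh$ vanish at $x=0$. There, $h-h(0)\in\mathfrak m^2$, $L_fh\in\mathfrak m^3$, and $L_f^ih\in\mathfrak m^4$ for $i\ge2$. The image of $\mathcal J_0$ in the $35$-dimensional space $\mathcal O_0/\mathfrak m^4$ has dimension at most $1+4+1=6$. Thus the multiplicity is at least $29$, whereas $p^*=25$.

### 6.2 Optimality of the Number of Values and of the Exponent

An *$N$-valued estimator* is any rule that returns at most $N$ points at time $t$ from $(u,y)|_{[0,t]}$. It may be discontinuous, have infinite memory, and know the noise level.

**Theorem 4.** *There is a nonempty open subset of $\mathcal S$, and of $\mathcal S_0$ if $n_u<n_x$, each of whose systems has the following properties.*

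*(i) Under some constant input in $\mathcal U$, there are $p^*$ distinct equilibria in $\mathcal X$ with the same output. Hence no estimator with fewer than $p^*$ values converges for all solutions, even without noise.*

*(ii) There is $c>0$ such that, for every $N$-valued estimator $\hat X$, every $t>0$ and every $\bar\nu\in(0,1]$, some input in $\mathcal U$, some solution lying in $\mathcal X$ on $[0,t]$ and some noise bounded by $\bar\nu$ give*
$$d(x(t),\hat X(t))\ge c\,\bar\nu^{1/p^*}/N .$$

**Proof.** Write $p=p^*$. After an affine change of coordinates, the interior of $\mathcal X$ contains the points $(j,0,\dots,0)$, $0\le j<p$. Since $(p-1)q\le m$, we can consider constant inputs $u=(v_1,\dots,v_{p-1},0)$, with $v_i\in\mathbb R^q$ and $v$ in a small closed ball. Let
$$f_1^0=x_1\prod_{j=1}^{p-1}(j-x_1),\qquad f_i^0=-x_i\ \ (i\ge2),\qquad h^0=\sum_{i=1}^{p-1}x_1^i\,v_i .$$
In $\mathcal S_0$ with $p\ge2$, we have $q\le m<n$. We then take instead $h^0=(x_2,\dots,x_{q+1})$, and add $\sum_ix_1^iv_i$ to $(f^0_2,\dots,f^0_{q+1})$.

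This system has $p$ hyperbolic equilibria, and the origin has a one-dimensional unstable manifold. For nearby systems, these persist as equilibria $a_j(v)$ in the interior of $\mathcal X$ and as a smooth curve $\gamma_v(\sigma)$ through $a_0(v)$. Here $\sigma$ is the displacement of the first coordinate. They depend continuously on $v$ and on the system, in the $C^p$ sense for the curve.

Consider the two maps
$$v\mapsto\big(h(a_j(v),u)-h(a_0(v),u)\big)_{1\le j<p},\qquad v\mapsto\Big(\partial_\sigma^i\,h(\gamma_v(\sigma),u)\big|_{\sigma=0}\Big)_{1\le i<p}.$$
For $(f^0,h^0)$, both are linear isomorphisms. The first is of Vandermonde type, and the second is triangular with positive diagonal. By Brouwer's theorem, each still has a zero for every nearby system. For $p=1$, there is nothing to solve.

A zero of the first map proves (i). At a zero of the second, put $y_0=h(a_0(v),u)$. For small $\sigma$,
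$$|h(\gamma_v(\sigma),u)-y_0|\le C|\sigma|^p .$$
Along the unstable manifold, $|\sigma|$ decreases in backward time. So, for $c$ small, every solution with $x(t)=\gamma_v(\sigma)$ and $|\sigma|\le c\bar\nu^{1/p}$ lies in $\mathcal X$ on $[0,t]$. It produces the measurement $y\equiv y_0$ under a noise bounded by $\bar\nu$.

The estimator returns the same $N$ points for all these solutions. Their first coordinates at time $t$ fill an interval of length $2c\bar\nu^{1/p}$, which gives (ii). ∎

For $n_u<5n_y$, the open sets of Theorems 3(i) and 4 intersect. On their intersection, the observer of Theorem 2 has the smallest possible number of values. With $z(0)=0$, its worst-case error at any time $t\ge\tau$ is within a constant factor of that of the best $p^*$-valued estimator, simultaneously for all noise levels $\bar\nu\le1$.

## 7 Conclusion

A bound on the multiplicity of the indistinguishable sets suffices for a continuous and robust set-valued KKL observer. Generic smooth systems satisfy such a bound on a compact set, for all inputs of bounded amplitude and rate and without any excitation condition. For $n_u<5n_y$, the observer uses $p^*=\lfloor n_u/n_y\rfloor+1$ values and has noise exponent $1/p^*$, and both are optimal on a nonempty open set of systems.

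Two questions remain open. The first is whether $p^*$ values and the exponent $1/p^*$ are generically achievable near steady states when $n_u\ge5n_y$; Example 2 shows that multiplicity alone cannot settle this in all dimensions. The second is how to compute the inverse efficiently.

## Appendix: Classical Results

**Lemma 6 (Almgren [1]; [11, Theorem 2.1]).** *The space $\mathcal A_p(\mathbb R^n)$ admits a bi-Lipschitz embedding onto a Lipschitz retract of a Euclidean space. Consequently, by McShane's theorem, every Lipschitz map from a subset of a metric space into $\mathcal A_p(\mathbb R^n)$ has a Lipschitz extension to the whole space.*

**Lemma 7 (Malgrange preparation theorem [14, Chapter IV]).** *Let $M$ be a finitely generated module over the smooth germs in $(x,w)$ at $(a,0)$. If $M/\langle w\rangle M$ is finite-dimensional, then $M$ is finitely generated over the smooth germs in $w$ at $0$.*

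**Lemma 8 (Open mapping theorem [20, Theorem 2.11]; Bartle–Graves theorem [5]).** *A continuous linear map between Fréchet spaces with nonmeager image is onto and open. A continuous linear surjection between Banach spaces has a continuous, possibly nonlinear, right inverse that vanishes at $0$.*

**Lemma 9 (Ostrowski; see [9]).** *On a bounded set of monic polynomials of degree $p$, the unordered tuple of complex roots is a $1/p$-Hölder function of the coefficients for the distance $\mathcal G$.*

**Lemma 10 ([19]).** *There are finitely many isomorphism classes of commutative unital $\mathbb C$-algebras of dimension at most $6$.*
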